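\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spn}[1]{\|#1\|^{sp}_k}
\newcommand{\eln}[1]{\|#1\|^{el}_k}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Bounding the $k$-Support Norm with $k$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Argyriou, Foygel and Srebro that the
elastic net is within a factor of $\sqrt2$ of the $k$-support norm. The proof
samples $k$ coordinates and expands one square. It needs no duality, sorting,
thresholding or case analysis, and it yields the smaller factor $\sqrt{2-1/k}$.
As a separate complement, we use a second sampling scheme to recover the closed
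formula for the norm, and deduce the best dimension-free factor for each $k$.
\end{abstract}

\section{Introduction}

A linear predictor that is sparse and has small Euclidean norm lies, after
scaling, in the set
\[
S_k:=\{w\in\R^d \mid \|w\|_0\le k,\ \|w\|_2\le1\},
\]
where $k\in\{1,\dots,d\}$ and $\|w\|_0$ counts the non-zero entries of $w$. To
make learning tractable, one replaces $S_k$ by a convex set containing it. The
smallest choice is $\conv(S_k)$, the unit ball of the \emph{$k$-support norm}
$\spn{\cdot}$. A more familiar choice is the elastic net \cite{ZH}, which in
constrained form is the unit ball of
\[
\eln{w}:=\max\left\{\|w\|_2,\ \frac{\|w\|_1}{\sqrt k}\right\}.
\]

\paragraph{The gap between the relaxations.}
The main theorem of Argyriou, Foygel and Srebro \cite[Proposition~3.1 and the
example preceding it]{AFS} says how much the second choice loses:
\begin{equation}\label{eq:main}
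\eln{w}\ \le\ \spn{w}\ <\ \sqrt2\,\eln{w}\qquad\text{for all } w\ne0,
\end{equation}
and no constant below $\sqrt2$ works for all $k$ and $d$. The substance of the
theorem is the upper bound.

\paragraph{A new proof.}
To bound $\spn{w}$ from above, it is enough to write $w$ as an average of
$k$-sparse vectors that are not too long. Now $w$ is an average of $1$-sparse
vectors of length $\|w\|_1$, and the mean of $k$ independent draws from these is
$k$-sparse. When its expected squared length is expanded, the diagonal terms give
$\|w\|_1^2/k$ and the other terms give $(1-1/k)\|w\|_2^2$. These are the two
quantities that the elastic net controls, and the upper bound follows, strictness
included.

Sections~\ref{sec:def} and~\ref{sec:elastic} prove the whole theorem from the
definitions. They do not depend on Section~\ref{sec:comp}, which treats the closed
formula \cite[Proposition~2.1]{AFS} and the best constant for fixed $k$.

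\paragraph{Related Work}
The proof of \eqref{eq:main} in \cite{AFS} is the simplest earlier one that we
know. It identifies the duals of both norms, one of them as an infimal
convolution. It then sorts the dual vector, soft-thresholds it at its $(k+1)$-st
entry, estimates the two pieces, and separates two cases to obtain strictness.
Such truncations are classical in the estimation of $K$-functionals
\cite{Holmstedt}. The standard primal argument cuts the sorted vector into blocks
of size $k$, and gives the weaker constant $2$ \cite[Lemma~3.1]{PV}. One can also
deduce \eqref{eq:main} from an exact description of the norm, such as the infimum
of quadratics in \cite{MPS} or the majorization formula in \cite{KTR}, but that
description has to be proved first.

The sampling scheme of Section~\ref{sec:elastic} and its second-moment computation
are Maurey's empirical method \cite{Pisier}. The method is normally used to find
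one sparse vector close to $w$; see \cite{SSZ} for its use in sparse prediction.
Our contribution is to observe that the distribution as a whole is a convex
decomposition of $w$ that proves \eqref{eq:main}. We are not aware of an earlier
proof along these lines.

The ingredients of the formula in Section~\ref{sec:comp} are known. The random
vector used there is the unbiased sparsification of Barnes et al.\ \cite{Barnes},
realized by Madow's systematic sampling \cite{Madow}. The matching linear
functional appears in \cite{AFS,KTR}, and the uniqueness of the splitting index is
also proved in \cite[Lemma~14]{Nikolov}. We have not seen the constant of
Corollary~\ref{cor:sharp} elsewhere.

\section{The $k$-Support Norm}\label{sec:def}

We call $z$ \emph{$k$-sparse} if $\|z\|_0\le k$, and write $e_1,\dots,e_d$ for the
standard basis. The set $\conv(S_k)$ is compact and symmetric and contains every
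$\pm e_i$, so it is the unit ball of a norm.

\begin{definition}[\cite{AFS}]
For $w\in\R^d$, let
$\spn{w}:=\min\{\lambda\ge0 \mid w\in\lambda\conv(S_k)\}$.
\end{definition}

If $z\neq0$ is $k$-sparse, then $z/\|z\|_2\in S_k$. Hence
\begin{equation}\label{eq:sparse}
\spn{z}\le\|z\|_2\qquad\text{for every $k$-sparse } z.
\end{equation}
Apart from convexity, this is all that the upper bound will use about the norm.

To show that the constant is optimal, we also need to bound the norm from below.
Let $\|u\|_{(k)}$ be the $\ell_2$ norm of the $k$ entries of $u$ that are largest
in magnitude. By Cauchy--Schwarz on the support of $z$, we have
$\langle u,z\rangle\le\|u\|_{(k)}$ for $z\in S_k$, and therefore for
$z\in\conv(S_k)$. By scaling,
\begin{equation}\label{eq:test}
\langle u,w\rangle\le\|u\|_{(k)}\,\spn{w}\qquad\text{for all } u,w\in\R^d.
\end{equation}

\section{Relation to the Elastic Net}\label{sec:elastic}

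We start with an example showing how far apart the two norms can be. As in
\cite{AFS}, it has one large entry and many small ones. Put
\begin{equation}\label{eq:ck}
t:=\frac1{\sqrt k+1},\qquad
c_k:=\sqrt{1+(k-1)t^2}=\sqrt{\frac{2\sqrt k}{\sqrt k+1}},
\end{equation}
and note that $(k-1)t=\sqrt k-1$. For $d>k$, let
\[
w=\Bigl(1,\frac{\sqrt k-1}{d-1},\dots,\frac{\sqrt k-1}{d-1}\Bigr),
\qquad u=(1,t,\dots,t).
\]
Then $\langle u,w\rangle=c_k^2$ and $\|u\|_{(k)}=c_k$, so \eqref{eq:test} gives
$\spn{w}\ge c_k$. On the other hand, $\|w\|_1=\sqrt k$, and $\|w\|_2\to1$ as
$d\to\infty$, so $\eln{w}\to1$. Since $c_k\to\sqrt2$ as $k\to\infty$, the constant
in \eqref{eq:main} cannot be lowered.

We now prove the inequalities themselves.

\begin{proposition}\label{prop:main}
For all integers $1\le k\le d$ and all $w\in\R^d$,
\[
\eln{w}\ \le\ \spn{w}\ \le\ \sqrt{2-\tfrac1k}\;\eln{w}.
\]
In particular, \eqref{eq:main} holds.
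\end{proposition}

\begin{proof}
The unit ball of $\eln{\cdot}$ contains $S_k$ by Cauchy--Schwarz. Being convex, it
contains $\conv(S_k)$. This is the first inequality.

For the second, we may assume $\|w\|_1=1$. Let $X_1,\dots,X_k$ be independent
random vectors, each equal to $\sign(w_i)e_i$ with probability $|w_i|$. They are
unit vectors with mean $w$, so $\E\langle X_j,X_l\rangle$ equals $1=\|w\|_1^2$ if
$j=l$ and equals $\|w\|_2^2$ otherwise. Their average $Z=\frac1k\sum_jX_j$ is
$k$-sparse and has mean $w$. By Jensen's inequality and \eqref{eq:sparse},
\begin{align*}
\bigl(\spn{w}\bigr)^2\le\E\bigl[(\spn{Z})^2\bigr]\le\E\|Z\|_2^2
&=\frac{k\,\|w\|_1^2+k(k-1)\,\|w\|_2^2}{k^2}\\
&\le\Bigl(2-\frac1k\Bigr)\bigl(\eln{w}\bigr)^2. \qedhere
\end{align*}
\end{proof}

The two norms agree for $k=1$ and $k=d$, where they are the $\ell_1$ and $\ell_2$
norms respectively. They differ whenever $1<k<d$. Indeed, a Euclidean unit vector
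that is close to $e_1$ and has no zero entry lies in the elastic net ball. It is
not in $S_k$ and it is an extreme point of the Euclidean ball, so it is not in
$\conv(S_k)$.

\section{Computation of the Norm}\label{sec:comp}

Independent draws may select a coordinate twice, which makes $Z$ longer than
necessary. If we instead keep the large entries and sample the others without
repetition, the same use of Jensen's inequality gives the norm exactly.

Both norms are invariant under permutations and sign changes of the coordinates.
In this section we therefore take $w_1\ge\dots\ge w_d\ge0$, and we set
$w_0:=+\infty$.

\begin{proposition}[{\cite[Proposition~2.1]{AFS}}]\label{prop:formula}
There is exactly one $m\in\{0,\dots,k-1\}$ such that
\begin{equation}\label{eq:cond}
w_m>\tau\ge w_{m+1},\qquad\text{where }\ \tau:=\frac1{k-m}\sum_{i>m}w_i .
\end{equation}
For this $m$, we have $\spn{w}=\|y\|_2$, where
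$y:=(w_1,\dots,w_m,\tau,\dots,\tau)\in\R^k$.
\end{proposition}

In words, the $m$ largest entries are kept and the remaining mass is spread evenly
over $k-m$ coordinates. The index $r$ of \cite{AFS} is $k-m-1$.

\begin{proof}
Let $g(j):=\sum_{i>j}w_i-(k-j)w_j$. Then $g(0)=-\infty$ and $g(k)\ge0$, and
$g(j+1)-g(j)=(k-j)(w_j-w_{j+1})\ge0$ for $1\le j<k$. Condition \eqref{eq:cond}
reads $g(m)<0\le g(m+1)$, so it holds for exactly one $m$.

For $u_i:=\max\{w_i,\tau\}$ we have $\langle u,w\rangle=\|y\|_2^2$ and
$\|u\|_{(k)}=\|y\|_2$. Hence $\spn{w}\ge\|y\|_2$ by \eqref{eq:test}.

If $\tau=0$, the reverse inequality is \eqref{eq:sparse}. Otherwise, cut
$[0,(k-m)\tau)$ into half-open intervals $J_i$ of lengths $w_i$, for $i>m$. Draw
$U$ uniformly from $[0,\tau)$ and mark the points $U+j\tau$ for $0\le j<k-m$. The
expected number of marks in $J_i$ is $w_i/\tau$, and there is never more than one,
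because $w_i\le\tau$. Let $Z_i=w_i$ for $i\le m$. For $i>m$, let $Z_i=\tau$ if
$J_i$ contains a mark and $Z_i=0$ if not. Then $Z$ has mean $w$, is $k$-sparse,
and always has $\ell_2$ norm $\|y\|_2$. By Jensen's inequality and
\eqref{eq:sparse}, $\spn{w}\le\E\|Z\|_2=\|y\|_2$.
\end{proof}

The formula shows that, as $d\to\infty$, the example of Section~\ref{sec:elastic}
is the worst case for every $k$.

\begin{corollary}\label{cor:sharp}
For fixed $k$, the smallest $c$ such that $\spn{\cdot}\le c\,\eln{\cdot}$ in every
dimension $d\ge k$ is $c_k=\bigl(2\sqrt k/(\sqrt k+1)\bigr)^{1/2}$.
\end{corollary}

\begin{proof}
The example shows that $c\ge c_k$. Conversely, let $\eln{w}\le1$. Take $t$ from
\eqref{eq:ck} and $m,\tau,y$ from Proposition~\ref{prop:formula}. We must show
that $\|y\|_2^2\le1+(k-1)t^2$.

Suppose that $\tau<t$. Then $\|y\|_2^2\le\|w\|_2^2+(k-1)t^2$ if $m\ge1$, and
$\|y\|_2^2\le kt^2$ if $m=0$. Both bounds suffice, since $\|w\|_2\le1$ and $t\le1$.

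Suppose that $\tau\ge t$. Then $y_i=t+b_i$ with $b_i\ge0$, and
$\sum_ib_i=\|w\|_1-kt\le\sqrt k-kt=1-t$. Using $\sum_ib_i^2\le(\sum_ib_i)^2$, we
obtain
\[
\|y\|_2^2\le kt^2+2t(1-t)+(1-t)^2=1+(k-1)t^2. \qedhere
\]
\end{proof}

\section{Summary}

We proved the $\sqrt2$ comparison between the $k$-support norm and the elastic net
by computing the second moment of an average of $k$ independent samples. The
computation also explains the constant: the diagonal terms are controlled by the
$\ell_1$ constraint and the off-diagonal terms by the $\ell_2$ constraint, and each
group contributes at most $(\eln{w})^2$. Sampling without repetition takes more
work, and gives the norm itself and the best dimension-free constant for each $k$.

\end{document}
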